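\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{note}{Note}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\dist}{dist}

\title{Stalling, Attainable Accuracy and Worst-Case Complexity of the Oriented-Distance Trust-Region Method for Set Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh, Ghosh, Tammer and Zhao proposed a trust-region method for set-valued maps given by $p$ smooth functions from $\R^n$ to $\R^m$, with a reduction ratio built from the oriented distance, and stated that it converges globally. We show that this fails for $m\ge2$, for every ordering cone and norm, and we determine what can be guaranteed instead. On \emph{every} strongly convex vector problem with bounded Hessians and more than one critical point, and for every positive acceptance threshold, there is an open set of noncritical points at which all trial steps of all radii are rejected. Under a growth condition, the same holds for almost every small affine perturbation of a set problem with $pm\le n+1$. For objectives that are bounded below and have bounded first and second derivatives, and for standard radius updates, we compute the worst-case accuracy exactly. If the thresholds are tuned to the tolerance $\eps$ while the initial radius and the update factors stay fixed, the best possible iteration complexity is $\Theta(\eps^{-3})$. It is $\Theta(\eps^{-1}\log\eps^{-1})$ on strongly convex vector problems with a fixed, sufficiently large condition number, if accepted steps never reduce the radius. Both orders are worse than those of steepest descent.
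\end{abstract}

\section{Introduction}

The subject of this article is the problem
\begin{equation}\label{sop}
\min_{x\in\R^n}\ F(x):=\{f^1(x),\dots,f^p(x)\},\tag{SOP}
\end{equation}
in which each $f^i:\R^n\to\R^m$ is of class $C^2$ and sets are compared by the lower set-less relation of an ordering cone $K$. Ghosh, Ghosh, Tammer and Zhao \cite{GGTZ} designed a trust-region method for \eqref{sop}. Its distinguishing ingredient is a reduction ratio that applies the oriented distance to the actual and to the predicted change of the objective. They state that the method finds a critical point whenever its limit points are regular, and they ask whether regularity can be relaxed. We show that the statement cannot be kept even at regular points, and we find sharp results to replace it.

\subsection{Related work}

Partition sets, regular points and a steepest descent method for \eqref{sop} are due to Bouza, Quintana and Tammer \cite{BQT}. Raushan et al.\ \cite{RGAV} proved the rate $O(1/\sqrt k)$ for proximal gradient methods, which corresponds to $O(\eps^{-2})$ iterations for accuracy $\eps$. Two nonmonotone versions of the method of \cite{GGTZ} appear in \cite{GGPL}; both keep the denominator of its ratio.

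In multi-objective optimization, trust-region methods with other ratios were studied by Qu et al.\ \cite{QGL} and Carrizo et al.\ \cite{CLM}, and an $O(\eps^{-2})$ bound is given in \cite{GYY}. Steepest descent needs $O(\eps^{-2})$ iterations in general and converges linearly under strong convexity \cite{FVV}. Cubic regularization needs $O(\eps^{-3/2})$ iterations when the Hessians are Lipschitz \cite{GGM}. For one objective, the trust-region bound $O(\eps^{-2})$ holds for broad families of radius updates \cite{RB}, and the examples of Cartis, Gould and Toint \cite{CGT10,CGT17} show that its exponent is sharp. We know of no earlier counterexample or complexity bound for the ratio of \cite{GGTZ}.

\subsection{Motivation}

Take $K=\R^m_+$ with the Euclidean norm. Suppose that a step lowers a function by a positive vector $y$ and that the model predicts this exactly. The ratio of \cite{GGTZ} is then $\min_l y_l/\|y\|$, not $1$. A small ratio can therefore mean a poor model, or merely an unbalanced decrease.

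For instance, let $F(x)=\{(x^2/2,\,500(x+1)^2)\}$ on $\R$, with critical set $[-1,0]$. At $x>0$ and radius $\Omega$, the trial step is $-r$ with $r=\min\{\Omega,x\}$. The decrease is $r(\xi,1000(\xi+1))$ with $\xi=x-r/2$, so the ratio is below $10^{-3}$, the acceptance threshold used in \cite{GGTZ}. The method never leaves any point $x>0$. This raises two questions: is the failure confined to badly scaled problems, and what does it cost to remove it by lowering the threshold?

\subsection{Contributions}

The following results hold for every closed, convex, pointed and solid cone in $\R^m$, $m\ge2$, and every norm on $\R^m$.
\begin{itemize}
\item The failure is not a matter of scaling. On a strongly convex vector problem with bounded Hessians, some fixed thresholds give convergence from all initial points if and only if there is exactly one critical point (Theorem \ref{thm:convex}). Otherwise the method cannot move at all from an open set of noncritical points. We prove the same obstruction for nonconvex set problems under a local condition (Theorem \ref{thm:local}), which is generic under linear growth when $pm\le n+1$ (Corollary \ref{cor:generic}).
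\item In place of the convergence theorems of \cite{GGTZ}, we give the exact worst-case accuracy for objectives that are bounded below and have bounded derivatives, under standard radius updates (Theorem \ref{thm:floor}). Regularity is not needed.
\item With optimally tuned thresholds and fixed radius parameters, the complexity on that class is $\Theta(\eps^{-3})$ (Theorem \ref{thm:cubic}). This exceeds the order $\eps^{-2}$ of \cite{CGT10,CGT17}, although our examples have uniformly bounded derivatives of every order. On strongly convex vector problems with a large enough condition number, and without contraction after accepted steps, the complexity is $\Theta(\eps^{-1}\log\eps^{-1})$ (Theorem \ref{thm:sc}).
\end{itemize}
The counting arguments behind the upper bounds are the classical ones \cite{CGTbook,GYY}. The slow example in Theorem \ref{thm:cubic} borrows from \cite{CGT10} the idea of letting one variable carry the gradient while a second keeps the Newton steps long.

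\subsection{Organization}

Section \ref{s2} fixes the terminology. Section \ref{s3} recalls the method and derives basic estimates. Section \ref{s4} studies stalling and attainable accuracy, Section \ref{s5} proves the complexity bounds, and Section \ref{s6} lists open questions.

\section{Preliminaries and Terminologies}\label{s2}

We write $|\cdot|$ for the Euclidean norm of $\R^n$. The space $\R^m$ carries an arbitrary norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and derivatives $Df$, $D^2f$ carry the induced operator norms. The cone $K\subseteq\R^m$ is closed, convex, pointed and solid, and $K^*$ is its dual cone. We write $y\preceq z$ if $z-y\in K$.

The oriented distance to $-K$ and its reflection are
\[
\Delta(y):=\dist(y,-K)-\dist(y,\R^m\setminus(-K)),\qquad \delta(y):=-\Delta(-y).
\]
The function $\Delta$ is sublinear and $1$-Lipschitz. It is nonpositive exactly on $-K$ and negative exactly on $-\inte K$ \cite{Zaf}. Hence $\delta$ is superadditive, positively homogeneous and $1$-Lipschitz, both functions are monotone for $\preceq$, and $\delta\le\Delta\le\|\cdot\|$. For $y\in K$, the number $\delta(y)$ is the distance from $y$ to $\bd K$. We fix $e\in\inte K$ with $\delta(e)=1$ and put
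\[
c_K:=\min_{y\in K\setminus\{0\}}\frac{\Delta(y)}{\|y\|},\qquad
\rho_K:=\max_{y\in K\setminus\{0\}}\frac{\delta(y)}{\Delta(y)} .
\]
Both numbers lie in $(0,1]$, because $K$ is pointed and solid.

\begin{lemma}\label{lem:cone}
\begin{enumerate}[(i)]
\item If $\mu\in K^*$ and $y\in K$, then $\mu^\top y\ge\|\mu\|_*\,\delta(y)$.
\item If $m\ge2$, then $\delta/\Delta$ takes every value of $(0,\rho_K]$ on $\inte K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The ball of radius $\delta(y)$ about $y$ lies in $K$, so $\mu$ is nonnegative on it.
(ii) The unit sphere is connected, so $\bd K$ contains some $b\ne0$. The quotient is continuous on the segment from its maximizer to $b$ and vanishes at $b$.
\end{proof}

An element $y\in F(x)$ is \emph{minimal} if $(y-K)\cap F(x)=\{y\}$, and \emph{weakly minimal} if $(y-\inte K)\cap F(x)=\emptyset$. Let $y_1,\dots,y_\omega$ be the distinct minimal elements, where $\omega=\omega(x)$. Since $F(x)$ is finite, $F(x)\subseteq\{y_1,\dots,y_\omega\}+K$. The \emph{partition set} $P_x$ consists of all $a=(a_1,\dots,a_\omega)$ with $f^{a_j}(x)=y_j$ for every $j$. A point is \emph{regular} if all weakly minimal elements there are minimal and $\omega$ is constant near it \cite{BQT}.

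\begin{definition}
The criticality measure of \eqref{sop} is
\[
\chi(x):=\max_{a\in P_x}\ \max_{|s|\le1}\ \min_j\ \delta\big(-Df^{a_j}(x)s\big)\ge0 .
\]
The point $x$ is \emph{critical} if $\chi(x)=0$.
\end{definition}
These are exactly the $K$-critical points of \cite{GGTZ}. For $p=1$ and the Euclidean orthant, $\chi(x)$ is the norm of the steepest descent direction.

\begin{definition}
A point $\bar x$ is \emph{simple} if all weakly minimal elements of $F(\bar x)$ are minimal and $P_{\bar x}$ has one element $a$. We then write $g:=(f^{a_1},\dots,f^{a_\omega})$ and $J:=Dg(\bar x)$. A \emph{multiplier} at $\bar x$ is a nonzero $\lambda=(\lambda_1,\dots,\lambda_\omega)\in(K^*)^\omega$ with $J^\top\lambda=0$, and $g_\lambda:=\lambda^\top g$.
\end{definition}

At a simple point, the minimal elements are pairwise incomparable and each other element is strictly dominated by one of them. Both conditions are open. Thus all nearby points are simple and regular, with the same $a$, and $\chi$ is continuous there. If $p=1$, every point is simple. By the separation theorem, for every $b\in\R^{m\omega}$,
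\begin{equation}\label{sep}
(b+J\R^n)\cap\inte K^\omega=\emptyset
\iff \lambda^\top b\le0\ \text{ for some multiplier }\lambda .
\end{equation}
Taking $b=0$, a simple point is critical if and only if it has a multiplier.

\section{Trust-region method with the oriented-distance ratio}\label{s3}

\subsection{Trial step and reduction ratio}

For $a\in P_x$ and $s\in\R^n$, the actual and predicted decreases are
\[
A^j:=f^{a_j}(x)-f^{a_j}(x+s),\qquad
M^j:=-Df^{a_j}(x)s-\tfrac12D^2f^{a_j}(x)[s,s].
\]
A \emph{trial step} at $x$ with radius $\Omega$ is a maximizer $(a,s)$ in
\begin{equation}\label{sub}
\tau:=\max_{a\in P_x,\ |s|\le\Omega}\ \min_j\ \min\big\{\delta(M^j),\ \delta(-Df^{a_j}(x)s)\big\},
\end{equation}
and its \emph{reduction ratio} is
\begin{equation}\label{ratio}
\rho:=\min_j\ \frac{\delta(A^j)}{\Delta(M^j)} .
\end{equation}
Up to sign, \eqref{sub} is the subproblem of \cite{GGTZ}, and \eqref{ratio} is the smallest of the ratios defined there. All their tests depend only on this smallest ratio. A subscript $k$ will refer to iteration $k$, and $\chi_k:=\chi(x_k)$.

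\subsection{Acceptance and radius update}

\begin{algo}\label{alg}
Choose $x_0$, $\Omega_0>0$, thresholds $0<\eta_1\le\eta<1$ and factors $0<\gamma_1\le\gamma_2<1\le\gamma_3$. For $k=0,1,\dots$:
\begin{enumerate}[1:]
\item Stop if $\chi_k=0$. Otherwise compute a trial step $s_k$ with radius $\Omega_k$ and its ratio $\rho_k$.
\item If $\rho_k\ge\eta_1$, accept the step: $x_{k+1}:=x_k+s_k$. Otherwise $x_{k+1}:=x_k$.
\item If $\rho_k\ge\eta$, choose $\Omega_{k+1}\in[\Omega_k,\gamma_3\Omega_k]$. Otherwise choose $\Omega_{k+1}\in[\gamma_1\Omega_k,\gamma_2\Omega_k]$.
\end{enumerate}
\end{algo}

A \emph{run} is any sequence of choices consistent with these rules. In \cite{GGTZ} there is a second threshold $\eta_2>\eta_1$, and the radius may be kept or reduced when $\eta_1\le\rho_k<\eta_2$. Keeping it gives Algorithm \ref{alg} with $\eta=\eta_1$. Reducing it by a fixed factor gives Algorithm \ref{alg} with $\eta=\eta_2$, after enlarging $\gamma_2$. We have added the usual bound $\gamma_3$ on expansion. We omit the stopping test $\tau_k<\varepsilon$ of \cite{GGTZ}, which only truncates a run and is met at any point once the radius is small.

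If $F(x)=f(x)+\{c_1,\dots,c_p\}$ with constant vectors $c_i$, then $\chi$, the trial steps and the ratios are those of the single function $f$. Our results for $p=1$ therefore cover such maps for every $p$. Most test problems in \cite{GGTZ} have this form.

\subsection{Well-definedness and basic estimates}

Let $\cL_0:=\{x:F(x_0)\subseteq F(x)+K\}$ and $\Phi(x):=\min_i\Delta(f^i(x))$. We invoke the following assumptions where needed. They are implied by those of \cite{GGTZ}.

\begin{assumption}\label{A0} $\Phi(x_0)-\inf_{\cL_0}\Phi\le\cK_0$.\end{assumption}
\begin{assumption}\label{A1} $\|Df^i\|\le\cK_1$ on $\cL_0$ for every $i$.\end{assumption}
\begin{assumption}\label{A2} $\|D^2f^i\|\le\cK_2$ on $\R^n$ for every $i$.\end{assumption}

\begin{lemma}\label{lem:basic}
Consider a trial step with radius $\Omega$ at a point $x$ with $\chi:=\chi(x)>0$.
\begin{enumerate}[(i)]
\item If $L>0$ and $\|D^2f^i(x)\|\le L$ for all $i$, then $\tau\ge r\chi-Lr^2/2$ for $0\le r\le\Omega$. In particular $\tau\ge\frac12\chi\min\{\Omega,\chi/L\}>0$. Thus $M^j\in\inte K$, $\Delta(M^j)\ge\tau$, and $\rho$ is well defined.
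\item If $\rho>0$, then $F(x)\subseteq F(x+s)+K$ and $\Phi(x)-\Phi(x+s)\ge\min_j\delta(A^j)\ge\rho\tau$.
\item Under Assumption \ref{A2}, if $\Omega\le\chi/(2\cK_2)$, then $\delta(A^j)\ge\chi\Omega/2$ for all $j$, and $\rho\ge\chi/(4\max_i\|Df^i(x)\|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Insert $(a,rd)$ in \eqref{sub}, where $(a,d)$ attains $\chi$, and use that $\delta$ is $1$-Lipschitz.

(ii) All $A^j$ lie in $\inte K$, which gives the inclusion. By monotonicity, $\Phi(x)=\Delta(f^{a_j}(x))$ for some $j$. Then $\Phi(x+s)\le\Delta(f^{a_j}(x)-A^j)\le\Phi(x)-\delta(A^j)$. Moreover $\delta(A^j)\ge\rho\Delta(M^j)\ge\rho\tau$ for every $j$.

(iii) Both $A^j$ and $M^j$ are within $\cK_2\Omega^2/2$ of $-Df^{a_j}(x)s$. By (i), $\delta(A^j)\ge\chi\Omega-\cK_2\Omega^2\ge\chi\Omega/2$. Since $\chi\le\max_i\|Df^i(x)\|$, we also have $\Delta(M^j)\le2\Omega\max_i\|Df^i(x)\|$.
\end{proof}

By (ii), all iterates lie in $\cL_0$. If $S$ of the first $N$ iterations have $\rho_k\ge\eta$, then $\Omega_N\le\Omega_0\gamma_3^S\gamma_2^{N-S}$, that is,
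\begin{equation}\label{count}
N\ln(1/\gamma_2)\le S\ln(\gamma_3/\gamma_2)+\ln(\Omega_0/\Omega_N).
\end{equation}

\begin{lemma}\label{lem:count}
Let Assumptions \ref{A0} and \ref{A2} hold, and let $0<r\le\min\{\Omega_0,\eps/\cK_2\}$. Suppose that for every $k<N$ we have $\chi_k>\eps$, and that $\Omega_k\le r$ implies $\rho_k\ge\eta$. Then
\[
N\le C\Big(1+\frac{\cK_0}{\eta\eps r}+\ln\frac{\Omega_0}{r}\Big),
\]
where $C$ depends only on $\gamma_1,\gamma_2,\gamma_3$.
\end{lemma}
\begin{proof}
By induction, $\Omega_k\ge\gamma_1r$ for $k\le N$. By Lemma \ref{lem:basic}, $\Phi(x_k)$ never increases, and it falls by at least $\eta\eps\gamma_1r/2$ when $\rho_k\ge\eta$. Hence $S\le2\cK_0/(\eta\eps\gamma_1r)$, and \eqref{count} applies.
\end{proof}

\section{Convergence analysis}\label{s4}

\subsection{Blocked points}

\begin{definition}
A noncritical point is \emph{$\eta_1$-blocked} if every trial step there, for every radius, has $\rho<\eta_1$. The method \emph{stalls on $F$} if there is $c>0$ such that, for each $\eta_1\in(0,1)$, some nonempty open set consists of regular $\eta_1$-blocked points with $\chi\ge c\eta_1$.
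\end{definition}

A run started at a blocked point never moves, whatever the radius rule. The same is true of the nonmonotone methods of \cite{GGPL}, whose ratios agree with \eqref{ratio} until a step has been accepted. We find blocked points by minimizing weighted sums whose weights lie slightly outside the dual cone.

\begin{lemma}\label{lem:block}
Let $\lambda$ be a multiplier at a simple point $\bar x$, with $\lambda_1\neq0$ and $H:=\nabla^2g_\lambda(\bar x)$ positive definite. Let $\nu\in\R^m$ and $h:=\nu^\top f^{a_1}$. Let $z(t)$ be the $C^1$ curve, given by the implicit function theorem, with
\[
\nabla g_\lambda(z(t))=t\nabla h(z(t)),\qquad z(0)=\bar x,\qquad z'(0)=H^{-1}\nabla h(\bar x).
\]
There is $c_0>0$ with the following property. If $\eta_1\in(0,1)$, $0<t\le c_0\eta_1$ and $z(t)$ is noncritical, then all points near $z(t)$ are regular and $\eta_1$-blocked.
\end{lemma}
\begin{proof}
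Choose $r,\sigma,L>0$ so that on the closed ball of radius $2r$ about $\bar x$ all points are simple with the same $a$, the eigenvalues of $\nabla^2g_\lambda$ are at least $\sigma$, and the second derivatives of $h$ and of all $f^i$ have norm at most $L$. Let
\[
U:=\{x:\ |x-\bar x|<r,\ |\nabla g_\lambda(x)|<\sigma r/2\},\qquad \kappa:=c_K\|\lambda_1\|_* .
\]
Take $c_0$ so small that $z(t)\in U$ for $0\le t\le c_0$, $c_0L\le\sigma$, and $c_0\|\nu\|_*\le\kappa/2$.

Let $s$ be a trial step, of any radius, at a noncritical $x\in U$. Then $s\ne0$ and all $M^j$ lie in $K$, so
\[
0\le\sum_j\lambda_j^\top M^j\le|\nabla g_\lambda(x)|\,|s|-\tfrac\sigma2|s|^2 .
\]
Hence $|s|\le r$. Suppose that $\rho\ge\eta_1$. Then all $A^j$ lie in $K$, and Lemma \ref{lem:cone}(i) gives
\begin{equation}\label{b1}
\eta_1\kappa\|M^1\|\le\lambda_1^\top A^1\le g_\lambda(x)-g_\lambda(x+s)\le-\nabla g_\lambda(x)^\top s-\tfrac\sigma2|s|^2 .
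\end{equation}
Put $R(x):=\nabla g_\lambda(x)-t\nabla h(x)$. Since $-\nabla h(x)^\top s=\nu^\top M^1+\frac12s^\top\nabla^2h(x)s$, we have
\[
-\nabla g_\lambda(x)^\top s\le|R(x)|\,|s|+t\|\nu\|_*\|M^1\|+\tfrac{tL}2|s|^2 .
\]
With \eqref{b1} and the choice of $c_0$, this yields $\frac12\eta_1\kappa\|M^1\|\le|R(x)|\,|s|$. On the other hand, Lemma \ref{lem:basic}(i) and $|s|\le\min\{\Omega,r\}$ give
\[
\|M^1\|\ge\tau\ge\tfrac12\chi(x)\,|s|\min\{1,\chi(x)/(Lr)\}.
\]
So a trial step at $x$ can be accepted only if
\[
|R(x)|\ge\tfrac14\eta_1\kappa\,\chi(x)\min\{1,\chi(x)/(Lr)\}.
\]
This inequality does not involve the radius. At $x=z(t)$ its left side is zero and its right side is positive. By continuity it fails on a neighbourhood of $z(t)$.
\end{proof}

\begin{theorem}\label{thm:local}
Let $\bar x$ be a simple critical point whose multiplier $\lambda$ is unique up to a positive factor, and let $\nabla^2g_\lambda(\bar x)$ be positive definite. Suppose that there is $v\in\R^n$ with $Jv\in K^\omega$ such that $Df^{a_j}(\bar x)v\neq0$ and $\lambda_j\ne0$ for some $j$. Then the method stalls on $F$.
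\end{theorem}

For $p=1$ and $K=\R^m_+$, the existence of $v$ says that $\bar x$ is not proper in the sense of Kuhn and Tucker \cite{KT}. With two objectives, all hypotheses hold at any nondegenerate local minimizer of one objective at which the other has nonzero gradient.

\begin{proof}
Renumber so that $j=1$. Apply Lemma \ref{lem:block} with $\nu:=Df^{a_1}(\bar x)v$, and put $b:=D^2g(\bar x)[z'(0),v]$. Then
\[
\lambda^\top b=v^\top Hz'(0)=\nabla h(\bar x)^\top v=\nu^\top\nu>0 .
\]
By \eqref{sep} and the uniqueness of $\lambda$, there is $w$ with $b+Jw\in\inte K^\omega$. Now
\[
Dg(z(t))(v+tw)=Jv+t(b+Jw)+o(t).
\]
Since $Jv\in K^\omega$, the function $\delta$ is at least a positive multiple of $t$ on each block of this vector, for small $t>0$. The direction $-(v+tw)$ therefore shows that $\chi(z(t))\ge c_1t$ for $0<t\le t_1$, with $c_1,t_1>0$. Take $t=\min\{c_0,t_1\}\eta_1$ in Lemma \ref{lem:block} and use the continuity of $\chi$.
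\end{proof}

\begin{cor}\label{cor:generic}
Let $m\ge2$ and $pm\le n+1$. Suppose that some nonzero $\mu\in\bd K^*$ satisfies $\liminf_{|x|\to\infty}\mu^\top f^i(x)/|x|>0$ for all $i$. Then, for Lebesgue almost all sufficiently small matrices $B_i$ and vectors $b_i$, the method stalls on the map given by $\hat f^i(x):=f^i(x)+B_ix+b_i$.
\end{cor}
\begin{proof}
We claim that, for almost all parameters, each stationary point $x$ of each $\mu^\top\hat f^i$ has three properties:
\begin{enumerate}[(i)]
\item the Hessian of $\mu^\top\hat f^i$ at $x$ is nonsingular;
\item the Jacobian of $(\hat f^1,\dots,\hat f^p)$ at $x$ has rank $pm-1$;
\item $\hat f^k(x)-\hat f^l(x)\notin\bd K$ whenever $k\ne l$.
\end{enumerate}
Fix $i$. The exceptional parameters form the projection of a closed set, hence a measurable set. The stationary points depend only on $B_i^\top\mu$. By Sard's theorem for the $C^1$ map $\nabla(\mu^\top f^i):\R^n\to\R^n$, for almost every $B_i^\top\mu$ they all satisfy (i), and so they are countable. Fix such a value and one stationary point. In a basis of functionals containing $\mu$, one row of the Jacobian is zero. The other $pm-1\le n$ rows are translated by independent free parameters, so they are linearly independent for almost all values of these. Property (iii) holds for almost all $(b_k)$ because $\bd K$ is a null set. Fubini's theorem proves the claim.

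For small $B_i$, the growth condition yields a pair $(\bar x,i)$ minimizing $\mu^\top\hat f^i(x)$. By (iii), $\bar x$ is simple. The element $\hat f^i(\bar x)$ is weakly minimal, so we may take $a_1=i$. By (ii), the kernel of $J^\top$ is spanned by $\lambda=(\mu,0,\dots,0)$. Thus $\lambda$ is the only multiplier up to a positive factor, and $J\R^n=\lambda^\perp$. By (i), $\nabla^2g_\lambda(\bar x)$ is positive definite. As $\mu\in\bd K^*$, there is a nonzero $y\in K$ with $\mu^\top y=0$. Choose $v$ with $Jv=(y,0,\dots,0)$ and apply Theorem \ref{thm:local}.
\end{proof}

When the derivatives are injective, there is an obstruction for all $p$, even at irregular points.

\begin{proposition}\label{prop:inj}
If an infinite run converges to $\bar x$ and every $Df^i(\bar x)$ is injective, then $\bar x$ is not critical.
\end{proposition}
\begin{proof}
If finitely many steps are accepted, then $\bar x$ is an iterate at which the run did not stop. Otherwise, pass to a subsequence of accepted steps along which the set $I$ of selected indices is constant and $s_k/|s_k|\to v$. Here $s_k\to0$. For $i\in I$, the actual and predicted decreases of $f^i$, divided by $|s_k|$, both tend to $y_i:=-Df^i(\bar x)v\in K\setminus\{0\}$. Acceptance gives $\delta(y_i)\ge\eta_1\Delta(y_i)>0$. The inclusion $F(x_k)\subseteq\{f^i(x_k)\}_{i\in I}+K$ passes to the limit, so each minimal element of $F(\bar x)$ equals $f^i(\bar x)$ for some $i\in I$. Hence $\chi(\bar x)>0$.
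\end{proof}

For example, on the test problem GGTZ7-DGO1 of \cite{GGTZ}, where $f^i(x)=(\sin x,\sin(x+0.7))+c_i$, a run can converge to a critical point only by landing on one.

\subsection{Strongly convex problems}

We call \eqref{sop} a \emph{strongly convex vector problem} if $F=\{f\}$, Assumption \ref{A2} holds, and there is $\sigma>0$ with $\delta(D^2f(x)[s,s])\ge\sigma|s|^2$ for all $x,s$. Taylor's formula with integral remainder and the concavity of $\delta$ then give
\begin{equation}\label{sc}
\delta\big(f(x+s)-f(x)-Df(x)s\big)\ge\tfrac\sigma2|s|^2 .
\end{equation}

\begin{theorem}\label{thm:convex}
Let $\Sigma$ be the critical set of a strongly convex vector problem.
\begin{enumerate}[(a)]
\item If $\Sigma$ has more than one point, the method stalls on $F$.
\item If $\Sigma=\{\bar x\}$ and $\eta\le\sigma/(8\cK_2)$, every run reaches $\bar x$ or converges to it.
\end{enumerate}
\end{theorem}
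\begin{proof}
By Lemma \ref{lem:cone}(i), $\lambda^\top f$ is strongly convex for each nonzero $\lambda\in K^*$. Its minimizer depends continuously on $\lambda$. By \eqref{sep}, $\Sigma$ is the set of these minimizers for $\|\lambda\|_*=1$, so it is nonempty and compact. Fix a nonzero $\nu\in K^*$ and let $h:=\nu^\top f$. We first show that
\begin{equation}\label{eb}
\chi(x)\ge\tfrac\sigma2\dist(x,\Sigma)\qquad\text{for all }x .
\end{equation}
Let $x'$ minimize $h$ on the compact set $\{f\preceq f(x)\}$. Then $x'\in\Sigma$, since a direction $d$ with $Df(x')d\in-\inte K$ would lower $h$ within that set. By \eqref{sc} and $f(x)-f(x')\in K$, we have $\delta(-Df(x)(x'-x))\ge\frac\sigma2|x'-x|^2$. This proves \eqref{eb}.

(a) Let $\bar x$ \emph{maximize} $h$ on $\Sigma$. The function $h$ has a unique minimizer and $\Sigma$ has at least two points, so $\nabla h(\bar x)\ne0$. Take any multiplier at $\bar x$ and the curve $z(t)$ of Lemma \ref{lem:block}. Then
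\[
\frac{d}{dt}h(z(t))\Big|_{t=0}=\nabla h(\bar x)^\top H^{-1}\nabla h(\bar x)>0 .
\]
Thus $h(z(t))\ge\max_\Sigma h+c_1t$ for small $t>0$, with $c_1>0$. Since $h$ is Lipschitz on bounded sets, $\dist(z(t),\Sigma)\ge c_2t$ with $c_2>0$, and \eqref{eb} gives $\chi(z(t))\ge\sigma c_2t/2$. Apply Lemma \ref{lem:block} with $t$ a small fixed multiple of $\eta_1$.

(b) Here $\bar x$ minimizes $\lambda^\top f$ for all $\lambda\in K^*$. As $K^*$ is solid, $Df(\bar x)=0$. By \eqref{eb},
\[
\|Df(x)\|\le\cK_2|x-\bar x|\le(2\cK_2/\sigma)\chi(x).
\]
Lemma \ref{lem:basic}(iii) now gives $\rho_k\ge\eta$ whenever $\Omega_k\le\chi_k/(2\cK_2)$. The set $\cL_0$ is compact, so Lemma \ref{lem:count} applies for every $\eps>0$ and shows that $\inf_k\chi_k=0$. By \eqref{eb}, the iterates come arbitrarily close to $\bar x$. Since $h(x_k)$ is nonincreasing, it tends to $\min h$, and $x_k\to\bar x$.
\end{proof}

So on this class the method can be globally convergent only when the objectives do not conflict.

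\subsection{The exact attainable accuracy}

Define
\[
\phi(\eta):=\max\{\delta(y):\ y\in K,\ \|y\|\le1,\ \delta(y)\le\eta\Delta(y)\}.
\]
For $m\ge2$, Lemma \ref{lem:cone}(ii) gives $c_K\min\{\eta,\rho_K\}\le\phi(\eta)\le\min\{\eta,\rho_K\}$. If the norm is Euclidean and $K\subseteq K^*$, then $\Delta(y)=\|y\|$ on $K$ and the two bounds coincide. In particular, $\phi(\eta)=\min\{\eta,m^{-1/2}\}$ for the Euclidean orthant.

For the examples, fix $V\in C^\infty(\R)$ with $V(r)=-r$ for $r\le2$, $V\ge-3$, $V(r)\to\infty$ as $r\to\infty$, $|V'|\le1$, and every higher derivative bounded.

\begin{lemma}\label{lem:line}
Let $y\in\inte K$ satisfy $\delta(y)<\eta\Delta(y)$, and let $\ell\ge\Omega_0/(1-\gamma_2)$. Put $n=p=1$, $f(x):=\ell V(x/\ell)y$ and $x_0:=0$. Then $\cL_0$ is bounded. In every run, $\chi_k=\delta(y)$ and $\rho_k=\delta(y)/\Delta(y)$ for all $k$, and the iterates converge to a noncritical point.
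\end{lemma}
\begin{proof}
The function $V$ is coercive, and $f(x)=-xy$ for $x\le2\ell$. While $x_k+\Omega_k\le\ell$, we have $s_k=\Omega_k$ and $A^1=M^1=\Omega_ky$. Thus $\rho_k=\delta(y)/\Delta(y)<\eta$ and $\Omega_{k+1}\le\gamma_2\Omega_k$. By induction, $x_k+\Omega_k\le\Omega_0\sum_{i\le k}\gamma_2^i\le\ell$ for all $k$. The iterates are nondecreasing, and $\chi=\delta(y)$ on $[0,\ell]$.
\end{proof}

\begin{theorem}\label{thm:floor}
Fix the parameters of Algorithm \ref{alg} and $\cK_1,\cK_2>0$.
\begin{enumerate}[(a)]
\item Under Assumptions \ref{A0}--\ref{A2}, every run either stops at a critical point or satisfies $\liminf_k\chi_k\le\cK_1\phi(\eta)$.
\item If $m\ge2$ and $\eps<\cK_1\phi(\eta)$, there is a problem satisfying these assumptions, for some $\cK_0$, on which every run has $\inf_k\chi_k>\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Suppose that $\chi_k>\cK_1\phi(\eta)+2\zeta$ for all $k\ge k_0$, where $\zeta>0$. On the compact set
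\[
Y:=\{y:\ \|y\|\le\cK_1,\ \delta(y)\ge\cK_1\phi(\eta)+\zeta\},
\]
the function $\delta-\eta\Delta$ is positive by the definition of $\phi$. So it is at least some $\beta>0$ there. Let $k\ge k_0$ and $\cK_2\Omega_k\le\min\{\zeta,\beta\}$, and put $y_j:=-Df^{a_j}(x_k)s_k/\Omega_k$. By Lemma \ref{lem:basic}(i), $\delta(y_j)\ge\chi_k-\cK_2\Omega_k/2$, so $y_j\in Y$. Both $A^j/\Omega_k$ and $M^j/\Omega_k$ are within $\cK_2\Omega_k/2$ of $y_j$. Therefore
\[
\delta(A^j)-\eta\Delta(M^j)\ge\Omega_k(\beta-\cK_2\Omega_k)\ge0
\]
for all $j$, that is, $\rho_k\ge\eta$. Lemma \ref{lem:count}, applied from iteration $k_0$ on, bounds the length of the run. This is a contradiction.

(b) Let $y^*$ attain $\phi(\eta)>0$, let $b$ be a point of $\bd K$ nearest to $y^*$, and put $y_t:=y^*+t(b-y^*)$ for $0<t<1$. Then $\delta(y_t)\le(1-t)\delta(y^*)$ and $\Delta(y_t)\ge\Delta(y^*)-t\delta(y^*)$. Hence
\[
\delta(y_t)-\eta\Delta(y_t)\le-t(1-\eta)\delta(y^*)<0 .
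\]
For small $t$, the vector $y:=\cK_1y_t/\max\{1,\|y_t\|\}$ lies in $\inte K$ and has $\delta(y)>\eps$. Apply Lemma \ref{lem:line} with $\ell$ so large that $\|D^2f\|\le\cK_2$.
\end{proof}

\begin{note}
The problem of Lemma \ref{lem:line} satisfies all standing assumptions of \cite{GGTZ}, and all its points are regular. If $\delta(y)/\Delta(y)<\eta_1$, no step is accepted. This contradicts \cite[Theorem 8]{GGTZ}, on runs with finitely many successful iterations. If $\eta_1\le\rho_K$, we can instead take $\delta(y)/\Delta(y)=\eta_1$ and $\eta=\eta_2$. Then every iteration is successful and the limit is noncritical, contrary to \cite[Theorem 9]{GGTZ}. One gap lies in the proof of \cite[Theorem 7]{GGTZ}, which infers from $\rho<\eta_1$ that the numerator of the ratio is negative.
\end{note}

\section{Worst-case complexity}\label{s5}

To guarantee accuracy $\eps$, the threshold $\eta$ must be of order $\eps$ or smaller. We now determine the cost of this. Let $N_\eps\in\{0,1,\dots,\infty\}$ be the first $k$ with $\chi_k\le\eps$. Throughout this section $m\ge2$, and the cone, the norm, $\Omega_0$, $\gamma_1,\gamma_2,\gamma_3$ and the positive constants $\cK_0,\cK_1,\cK_2,\sigma$ are fixed. Positive constants $c,C$, and the meaning of ``sufficiently small $\eps$'', depend only on these data. The thresholds may depend on $\eps$ in any way.

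\begin{lemma}\label{lem:scalar}
Let $F=\{Ge\}$ with $G:\R^n\to\R$. Then $\chi(x)=|\nabla G(x)|$. Suppose that $\nabla^2G(x)$ is positive definite and that the Newton step $s$ of $G$ at $x$ satisfies $0<|s|\le\Omega$. Then $s$ is the only trial step, and
\[
\rho=\frac1{\Delta(e)}\cdot\frac{G(x)-G(x+s)}{\frac12s^\top\nabla^2G(x)s}\qquad\text{if }G(x+s)\le G(x).
\]
\end{lemma}
\begin{proof}
The function $t\mapsto\delta(te)$ is strictly increasing and equals $t$ for $t\ge0$. This gives the formula for $\chi$. As the Hessian is positive definite, the first term in the inner minimum of \eqref{sub} is the smaller one. So \eqref{sub} amounts to minimizing the quadratic model of $G$ on the ball, and the formula for $\rho$ follows from \eqref{ratio}.
\end{proof}

\subsection{Nonconvex problems}

\begin{theorem}\label{thm:cubic}
For all sufficiently small $\eps>0$, the following hold.
\begin{enumerate}[(a)]
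\item If $\eta_1=\eta=\eps/(4\cK_1)$, every run on every problem satisfying Assumptions \ref{A0}--\ref{A2} has $N_\eps\le C\eps^{-3}$.
\item For all thresholds $0<\eta_1\le\eta<1$, there is a problem satisfying Assumptions \ref{A0}--\ref{A2} on which every run has $N_\eps\ge c\eps^{-3}$. It has $p=1$, $n\le2$ and a bounded level set $\cL_0$. Each derivative of positive order is bounded on $\R^n$, uniformly in $\eps$ and in the thresholds.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemma \ref{lem:basic}(iii), Lemma \ref{lem:count} applies with $r=\eps/(2\cK_2)$.

(b) Put $\ell:=\Omega_0/(1-\gamma_2)$. Fix $\alpha>0$ so small that the problem of Lemma \ref{lem:line} satisfies the assumptions whenever $\|y\|=\alpha$. Let $q:=2\eps/(c_K\alpha)$, which is at most $\rho_K$ for small $\eps$.

\emph{Case 1: $\eta>q$.} By Lemma \ref{lem:cone}(ii), choose $y\in\inte K$ with $\|y\|=\alpha$ and $\delta(y)=q\Delta(y)$. Then $\delta(y)\ge2\eps$, and Lemma \ref{lem:line} gives $N_\eps=\infty$.

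\emph{Case 2: $\eta\le q$.} Fix a coercive $W\in C^\infty(\R)$ with $W\ge0$, $W(r)=r^2/2$ on $[-1,1]$, and every derivative of positive order bounded. Let $\beta:=\frac52\eta\Delta(e)$, which is at most $1$ for small $\eps$. For $0<\zeta\le\frac14$, put $T:=1/(\beta\zeta^2)\ge1$ and define on $\R^2$
\begin{align*}
G_0(z)&:=W(z_1+\zeta\cos\pi z_2)+\zeta^2\Pi(z_2)+V(z_2/T),\\
\Pi(r)&:=-\frac{1-\beta}{2\pi}\sin2\pi r+\frac{1+2\pi^2}{4\pi^2}(1-\cos2\pi r).
\end{align*}
Consider the points $z^k:=((-1)^k\zeta,\,k)$ for integers $0\le k\le T$. At $z^k$ the argument of $W$ is $2(-1)^k\zeta$, and $V(z_2/T)=-\beta\zeta^2z_2$ for $z_2\le2T$. Direct differentiation gives
\[
\nabla G_0(z^k)=\big(2(-1)^k\zeta,\ -\zeta^2\big),\qquad
\nabla^2G_0(z^k)=\operatorname{diag}(1,\zeta^2).
\]
So the Newton step at $z^k$ is $z^{k+1}-z^k$, of length less than $2$. Its predicted decrease is $\frac52\zeta^2$, and its actual decrease is $\beta\zeta^2$.

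The function $G_0$ is coercive. Each of its derivatives of positive order, and the gap $G_0(z^0)-\inf G_0$, is bounded independently of $\beta$ and $\zeta$. Hence there is $\alpha'>0$, depending only on the fixed data, such that
\[
f(x):=\alpha'G_0(2x/\Omega_0)\,e,\qquad x_0:=\Omega_0z^0/2,
\]
satisfies Assumptions \ref{A0}--\ref{A2}. Set $\zeta:=\eps\Omega_0/(4\alpha')$.

We claim that $x_k=\Omega_0z^k/2$ and $\Omega_k\ge\Omega_0$ for all $k\le T$. If this holds for $k$, the Newton step is shorter than $\Omega_k$. By Lemma \ref{lem:scalar} it is the trial step, and $\rho_k=2\beta/(5\Delta(e))=\eta$. It is accepted and the radius does not decrease, which proves the claim. At these iterates $\chi_k>4\alpha'\zeta/\Omega_0=\eps$. Therefore
\[
N_\eps\ge T=\frac{2}{5\Delta(e)\,\eta\,\zeta^2}\ge c\,\eps^{-3},
\]
because $\eta\le q$, and $q$ and $\zeta$ are fixed multiples of $\eps$.
\end{proof}

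\subsection{Strongly convex problems}

\begin{theorem}\label{thm:sc}
Let $\cK_2\ge7\sigma\|e\|$. Consider the strongly convex vector problems with constants $\sigma,\cK_2$ that satisfy Assumption \ref{A1}, and Algorithm \ref{alg} with $\eta_1=\eta$. For all sufficiently small $\eps>0$, the following hold.
\begin{enumerate}[(a)]
\item If $\eta=\eps/(4\cK_1)$, every run on every such problem has $N_\eps\le C\eps^{-1}\ln(1/\eps)$.
\item For every $\eta\in(0,1)$, there is such a problem with $n=1$ on which every run has $N_\eps\ge c\,\eps^{-1}\ln(1/\eps)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $u_k:=\sup_x\delta(f(x_k)-f(x))$. By \eqref{sc} and superadditivity,
\[
\delta(f(x_k)-f(x_k+s))\le\chi_k|s|-\tfrac\sigma2|s|^2 .
\]
This gives the upper bound in
\[
\frac{\chi_k^2}{2\cK_2}\le u_k\le\frac{\chi_k^2}{2\sigma}.
\]
The lower bound comes from a step of length $\chi_k/\cK_2$ in the direction attaining $\chi_k$. By superadditivity, $u_{k+1}\le u_k-\delta(A^1)\le u_k-\eta\tau_k$ after an accepted step. Thus $w_k:=\sqrt{2\sigma u_k}$ is nonincreasing, and $w_k\le\chi_k\le\cK_1$.

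Let $N<N_\eps$. By Lemma \ref{lem:basic}(iii), an iteration $k<N$ can reduce the radius only if $\Omega_k>\chi_k/(2\cK_2)$. By induction, $\Omega_k\ge c_1w_k$ for $k\le N$, where $c_1:=\min\{\Omega_0/\cK_1,\gamma_1/(2\cK_2)\}$. Lemma \ref{lem:basic}(i) gives $\tau_k\ge c_1w_k^2/2=c_1\sigma u_k$. If $S$ of the first $N$ steps are accepted, then
\[
\frac{\eps^2}{2\cK_2}\le u_N\le\frac{\cK_1^2}{2\sigma}\exp(-c_1\sigma\eta S).
\]
So $S\le C\eps^{-1}\ln(1/\eps)$. Since $\Omega_N\ge c_1\eps\sqrt{\sigma/\cK_2}$, the claim follows from \eqref{count}.

(b) Put $q:=4\eps\|e\|/(c_K\cK_1)$.

\emph{Case 1: $\eta>q$.} Take $b\in\bd K$ with $\|b\|=\cK_1/2$, and let $f(x):=\frac\sigma2x^2e+xb$ and $x_0:=2\eps/\sigma$. With $\xi:=(x+x_0)/2$,
\[
f(x_0)-f(x)=(x_0-x)(\sigma\xi e+b).
\]
For $x>x_0$ this vector lies in $-\inte K$. For $x<-x_0$ it is not in $K$, since otherwise $b\in\inte K$. So $\cL_0\subseteq[-x_0,x_0]$, and Assumption \ref{A1} holds for small $\eps$. The model is exact, so every trial point $x$ lies in $[-x_0,x_0)$. Then $0\le\xi\le x_0$ and
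\[
\rho=\frac{\delta(\sigma\xi e+b)}{\Delta(\sigma\xi e+b)}\le\frac{\sigma x_0\|e\|}{\Delta(b)}\le q<\eta_1 .
\]
Hence $x_0$ is blocked. As $\chi(x_0)=\delta(2\eps e+b)\ge2\eps$, we get $N_\eps=\infty$.

\emph{Case 2: $\eta\le q$.} For small $\eps$, the number $\theta:=1-2\eta\Delta(e)$ lies in $[\frac12,1)$. Put
\[
\kappa:=\frac{2\pi}{\ln(1/\theta)}\ge9,\qquad
x_0:=\min\Big\{\frac{\Omega_0}2,\frac{\cK_1}{\cK_2}\Big\},\qquad
\zeta:=\frac{\eps}{4\sigma}.
\]
Let $\psi:[0,\infty)\to[0,1]$ be smooth, with $\psi=0$ on $[0,\frac1{10}]$, $\psi=1$ on $[1,\infty)$, and $|r\psi'(r)|\le1$. Define a smooth even function $G$ by $G(0)=0$ and
\[
G'(x)=x\Big(1-\frac{\theta}{(1+\theta)\kappa}\,\psi\Big(\frac{|x|}\zeta\Big)\sin\Big(\kappa\ln\frac{|x|}{x_0}\Big)\Big).
\]
Then $|G''-1|\le\frac12+\frac1\kappa<\frac34$, and $G'(x)\ge x/2$ for $x\ge0$. So $f:=4\sigma Ge$ is strongly convex with constants $\sigma,\cK_2$. On $\cL_0=[-x_0,x_0]$ we have $\|Df\|\le\cK_2x_0\le\cK_1$.

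If $|x|=\theta^kx_0>\zeta$ for an integer $k\ge0$, then $G'(x)=x$ and $G''(x)=1/(1+\theta)$. The Newton step leads from $x$ to $-\theta x$ and has length at most $\Omega_0$. Its predicted decrease of $G$ is $(1+\theta)x^2/2$, and its actual decrease is at least $(1-\theta^2)x^2/4$. By Lemma \ref{lem:scalar}, its ratio is at least $(1-\theta)/(2\Delta(e))=\eta$. By induction, $x_k=(-\theta)^kx_0$, $\Omega_k\ge\Omega_0$ and $\chi_k=4\sigma|x_k|>\eps$ as long as $\theta^kx_0>\zeta$. Therefore
\[
N_\eps\ge\frac{\ln(x_0/\zeta)}{\ln(1/\theta)}\ge\frac{\ln(4\sigma x_0/\eps)}{4q\Delta(e)}\ge c\,\eps^{-1}\ln(1/\eps).\qedhere
\]
\end{proof}

\begin{note}
The extra factor $\eps^{-1}$ in Theorem \ref{thm:cubic} is caused by the denominator in \eqref{ratio}. Replace $\Delta(M^j)$ by the subproblem value $\tau$, in the spirit of \cite{QGL}. Lemma \ref{lem:basic}(ii), and with it Lemma \ref{lem:count}, remains valid. If $\chi>\eps$ and $\Omega\le(1-\eta)\eps/\cK_2$, then $\tau\ge\eps\Omega/2$ and $\delta(A^j)\ge\tau-\cK_2\Omega^2/2\ge\eta\tau$. So the modified method has $N_\eps=O(\eps^{-2})$ for any fixed thresholds, under Assumptions \ref{A0} and \ref{A2}.
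\end{note}

\begin{note}
Theorem \ref{thm:cubic}(b) needs some restriction on the radius parameters. If $\eta=\eps/(4\cK_1)$ and the radius is frozen at $\eps/(2\cK_2)$, then Lemma \ref{lem:basic} gives $N_\eps=O(\eps^{-2})$. Every step is then accepted and has length $O(\eps)$, so the ratio plays no role.
\end{note}

\section{Future directions}\label{s6}

The following questions remain open.
\begin{enumerate}[(i)]
\item Corollary \ref{cor:generic} assumes $pm\le n+1$. Beyond this range the critical set can have interior points, and it is not known which nonconvex set problems have blocked points for every threshold.
\item We have constructed open sets of blocked points. The size of the set of initial points that eventually reach them is unknown.
\item The Hessians in Case 2 of the proof of Theorem \ref{thm:sc}(b) are not uniformly Lipschitz. The optimal order for strongly convex problems with a fixed Lipschitz constant of the Hessian, or with $\eta_1<\eta$, remains to be determined.
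\end{enumerate}

\end{document}
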